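# NEARLY MINIMAX POLYNOMIAL ITERATION OVER AN ARBITRARY REAL SPECTRUM, WITH SMALL STORAGE AND NO INNER PRODUCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the eigenvalues of a real symmetric matrix lie in a known compact set $E$ which does not contain the origin. It is shown that, whatever the shape of $E$, there is an iteration using one matrix by vector product per step, no inner products and $n^{o(1)}$ stored vectors, whose residual polynomial at every step $n$ is within a factor $n^{o(1)}$ of the minimax value on $E$. Alternatively, polylogarithmic storage gives a factor $O(n^\varepsilon)$ for any fixed $\varepsilon>0$. The bounds do not depend on $E$, and they extend to the approximation of any continuous function of the matrix. They should be compared with the factor of order $n^{1/2}$ guaranteed by the least squares approach. It is also shown that the storage and the factor cannot both be bounded. On a generic compact set, in the sense of Baire, no polynomial iteration with predetermined coefficients and bounded storage stays within a constant factor of the minimax value. All results refer to exact arithmetic. The coefficients of the iteration are proved to exist, but no efficient way of computing them is given.

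## 1. Introduction

We consider a symmetric, possibly indefinite, system $Ax=f$ whose eigenvalues lie in a compact set $E\subset\mathbb R\setminus\{0\}$. The best reduction of the residual that a polynomial of degree $n$ can guarantee is

$$M_n(E)=\min\{\|p\|_E:\ \deg p\le n,\ p(0)=1\},\qquad \|p\|_E=\max_{x\in E}|p(x)|.$$

MINRES [14] meets this bound at every step with a fixed number of vectors, but it needs inner products. When $E$ is an interval, the Chebyshev iteration [8] meets it without them. For two intervals the minimax polynomials can be computed [3], but in general they do not obey a three term recurrence. Saad [15] therefore replaced them by least squares polynomials, which do come from such a recurrence, and proved that this costs at most a factor $2(n+1)^{1/2}$. His work raises a general question. *For an arbitrary spectrum, how much must an iteration lose if it uses no inner products, stores few vectors, and may be stopped at any step?* The last requirement is essential, since a single prescribed polynomial can always be applied one factor at a time.

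Most of the work on such iterations concerns finite unions of intervals. We refer to Lebedev [12], to the book of Fischer [7], and to the Akhiezer iteration of Ballew and Trogdon [1], whose analysis rests on asymptotic formulas with constants depending on the set. The size of $M_n(E)$ has been estimated for much more general sets by Christiansen, Simon and Zinchenko [2] and by Dukes and Zinchenko [5], but these estimates do not supply a recurrence.

For arbitrary $E$, the best earlier bound known to us comes from the theorem of Kiefer and Wolfowitz [11]. It provides a probability measure on $E$ for which $\|p\|_E\le (N+1)^{1/2}\|p\|_{L_2}$ whenever $\deg p\le N$. With this weight, Saad's method loses at most $(N+1)^{1/2}$ in each of the first $N$ steps. At the other extreme, nothing is lost if all $N$ vectors are stored. On the negative side, the theorem of Faber and Manteuffel [6] concerns exact optimality in an inner product norm, and gives no obstruction for symmetric matrices.

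We prove two results.

- For every $E$, $N$ and $D$, there is an iteration which stores $O(D^2N^{1/D})$ vectors and loses at most $(4+2\ln n)^D$ at each step $n\le N$. There is also an iteration with no prescribed last step, for which both storage and loss are $\exp O(\sqrt{\ln n\,\ln\ln n})$ (Theorems 4.3 and 5.1).
- For every $m$ and $C$ there is a finite union of intervals on which no iteration with predetermined coefficients and $m$ vectors keeps the loss below $C$. A generic compact set has this property for all $m$ and $C$ at once (Theorem 6.4).

Thus, measured by storage and residual bound together, the worst case price of giving up inner products is unbounded, but smaller than every power of $n$.

Section 2 defines the class of iterations. Section 3 prepares an auxiliary projection for each degree, and section 4 links these projections into one recurrence. Section 5 gives the applications and section 6 proves the lower bound. Practical limitations are discussed in section 7, and a conclusion follows.

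## 2. Polynomial iteration with limited storage

Let $P_n$ be the space of real polynomials of degree at most $n$, with $P_{-1}=\{0\}$. Let $r_0=f-Ax_0$. Every vector obtained from $r_0$ by linear combinations and products with $A$ has the form $q(A)r_0$. The contents of the memory can therefore be described by a space of polynomials.

**Definition 2.1:** A *polynomial iteration* consists of spaces $V_n$ of polynomials and elements $u_n,s_n\in V_n$, for $n=1,2,\dots$, such that

$$V_1=P_0,\qquad V_{n+1}\subset V_n+\operatorname{span}\{xu_n\}. \tag{2.1}$$

Its *storage* at step $n$ is $\dim V_n$.

At step $n$ one holds the vectors $q(A)r_0$, for $q$ in a basis of $V_n$, and one can form

$$x_n=x_0+s_n(A)r_0 .$$

To reach the next step one multiplies the single vector $u_n(A)r_0$ by $A$ and takes linear combinations. These can be formed in place, one component at a time. We do not count $x_0$ or the workspace for the product. The coefficients may depend on $n$ and $E$ in any way, but not on $A$ or $r_0$.

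By (2.1) we have $s_n\in P_{n-1}$, and

$$f-Ax_n=p_n(A)r_0,\qquad p_n(x)=1-xs_n(x). \tag{2.2}$$

We also set $p_0=1$. The Richardson and Chebyshev iterations, and those of [1] and [15], are polynomial iterations with bounded storage.

## 3. Least squares projections on a compact set

### 3.1. Notation

In sections 3 and 4, $E$ is any nonempty compact subset of $\mathbb R$ and $w$ is a positive continuous function on $E$. The space $C(E)$ of continuous real functions carries the norm

$$\|g\|=\max_E w|g|.$$

Multiplication by $x$ is denoted by $X$, and $[X,G]=XG-GX$. The number of points of $E$, usually infinite, is written $|E|$. Polynomials of degree less than $|E|$ are identified with their restrictions to $E$.

We need a projection onto $P_{n-1}$ which has small norm and commutes with $X$ up to low rank. This tool is the polynomial counterpart of known facts about electrical networks. The analogue of Lemma 3.1 is the localization theorem of Schild, Rao and Srivastava [16], sharpened by Gurel-Gurevich, Nachmias and Sachdeva [10]. Localization was turned into a uniform bound for mixtures of weights in [9], and for a single weight in [17]. Our proof uses the device of Miller, Teng, Thurston and Vavasis [13], which is to center a measure conformally and then cut at random.

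### 3.2. A bound on the average

**Lemma 3.1:** Let $\Gamma\subset\mathbb R$ be a finite set of at least $n\ge1$ points, and let $\rho$ be a positive function on $\Gamma$. Let $K$ be the matrix of the orthogonal projection of $\mathbb R^\Gamma$ onto $\rho P_{n-1}$. Then every positive probability vector $\sigma$ satisfies

$$\sum_{x,y\in\Gamma}|K_{xy}|\sqrt{\sigma_x\sigma_y}\le 2.71+1.85\ln n. \tag{3.1}$$

**Proof:** 1) *A commutator bound.* The matrix $(I-K)XK$ has rank at most one, so $[X,K]$ has rank at most two. For real $c$ and $t>0$ put

$$\theta_x=\arctan\frac{x-c}{t},\qquad \mathsf C=\operatorname{diag}(\cos\theta_x),\qquad \mathsf S=\operatorname{diag}(\sin\theta_x).$$

The matrix $H=\mathsf SK\mathsf C-\mathsf CK\mathsf S=t^{-1}\mathsf C[X,K]\mathsf C$ has rank at most two. It is unchanged when $K$ is replaced by $K-I/2$. Hence, for unit vectors $u,v$,

$$|u^THv|\le\tfrac12\big(\|\mathsf Su\|_2\|\mathsf Cv\|_2+\|\mathsf Cu\|_2\|\mathsf Sv\|_2\big)\le\tfrac12 .$$

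The squared Frobenius norm of $H$ is therefore at most $1/2$, that is,

$$\sum_{x,y}K_{xy}^2\sin^2(\theta_x-\theta_y)\le\tfrac12. \tag{3.2}$$

2) *Splitting a set.* Put $\gamma=1-1/\pi$. We claim that every $S\subset\Gamma$ with at least two points has a random splitting into two parts, one possibly empty, with the following properties.

(a) The terms of (3.1) whose indices lie in different parts of $S$ have expected sum at most $\sigma(S)/\sqrt2$.

(b) The sum of $\sigma(S')^2$, over the parts $S'$ having at least two points, has expectation at most $\gamma\,\sigma(S)^2$.

If some $x\in S$ has $\sigma_x\ge\sigma(S)/2$, we split off this point. Then (b) is clear. Since $\sum_{y\ne x}K_{xy}^2=K_{xx}-K_{xx}^2\le1/4$, the sum in (a) is at most $\sqrt{\sigma_x(\sigma(S)-\sigma_x)}\le\sigma(S)/2$.

Otherwise consider

$$\Phi(c,t)=\sum_{x\in S}\sigma_x\ln\frac{(x-c)^2+t^2}{t}.$$

It tends to infinity as $t\to\infty$, and as $|c|\to\infty$ with $t$ bounded. As $t\to0$ it is at least $(\sigma(S)-2\max_S\sigma_x)\ln(1/t)-O(1)$, uniformly in $c$, because only one point of $S$ can be close to $c$. So $\Phi$ has a minimum. The vanishing of its gradient there says that the unit vectors $e_x=(\cos2\theta_x,\sin2\theta_x)$ satisfy $\sum_S\sigma_xe_x=0$. Consequently

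$$\sum_{x,y\in S}\sigma_x\sigma_y\sin^2(\theta_x-\theta_y)=\sigma(S)^2/2. \tag{3.3}$$

Split the vectors $e_x$ by a uniformly random line through the origin. If $\beta\in[0,\pi]$ is the angle between $e_x$ and $e_y$, these two are separated with probability $\beta/\pi$. Moreover

$$\tfrac2\pi\sin^2(\beta/2)\le\beta/\pi\le\sin(\beta/2)=|\sin(\theta_x-\theta_y)|.$$

The right inequality, with (3.2) and the Cauchy–Schwarz inequality, gives (a). The left inequality, with (3.3), gives (b).

3) *Repeated splitting.* Start from $\Gamma$ and split all parts having at least two points, for $k=\lceil\ln n/\ln(1/\gamma)\rceil$ rounds. By (a), the pairs which become separated contribute at most $k/\sqrt2$ to (3.1), in expectation. Since $\sum K_{xy}^2=n$, property (b) and the Cauchy–Schwarz inequality show that the remaining pairs $x\ne y$ contribute at most $(n\gamma^k)^{1/2}\le1$ in expectation. The diagonal contributes at most 1. The total is at most $2+k/\sqrt2$, which gives (3.1).

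Q.E.D.

### 3.3. The choice of the weight

**Proposition 3.2:** For $1\le n\le|E|$ there is a linear projection $\Pi_n$ of $C(E)$ onto $P_{n-1}$ such that

$$\|\Pi_n\|\le3+2\ln n,\qquad \operatorname{rank}[X,\Pi_n]\le2 .$$

**Proof:** If $n=|E|$, take the identity. Otherwise put $\eta=1/100$. By equicontinuity of the unit ball of $P_{n-1}$, there is a finite set $\Gamma\subset E$ of more than $n$ points such that $\|q\|\le(1+\eta)\max_\Gamma w|q|$ for all $q\in P_{n-1}$.

For a positive probability vector $\mu$ on $\Gamma$, let $\Pi$ be the least squares projection onto $P_{n-1}$ associated with

$$\langle g,h\rangle=\sum_{x\in\Gamma}\mu_xw(x)^2g(x)h(x).$$

If $q_0,\dots,q_n$ are the orthonormal polynomials, their three term recurrence gives, for some scalar $\beta_n$,

$$[X,\Pi]g=\beta_n\big(\langle g,q_{n-1}\rangle q_n-\langle g,q_n\rangle q_{n-1}\big).$$

The rank condition thus holds for every $\mu$.

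Let $K$ be the matrix of Lemma 3.1 with $\rho=w\sqrt\mu$. For $x\in\Gamma$ we have

$$w(x)|\Pi g(x)|\le\Lambda_\mu(x)\|g\|,\qquad \Lambda_\mu(x)=\sum_y|K_{xy}|\sqrt{\mu_y/\mu_x}.$$

The function $\Lambda_\mu$ depends continuously on $\mu$. Given any probability vector $\nu$, set $\mu=(1-\eta)\nu+\eta/|\Gamma|$, and assign to $\nu$ the set of probability vectors supported where $\Lambda_\mu$ is largest. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\nu$. For the corresponding $\mu$, Lemma 3.1 gives

$$(1-\eta)\max_\Gamma\Lambda_\mu\le\sum_x\mu_x\Lambda_\mu(x)\le2.71+1.85\ln n .$$

Hence $\|\Pi\|\le\frac{1+\eta}{1-\eta}(2.71+1.85\ln n)\le3+2\ln n$.

Q.E.D.

## 4. One recurrence for all degrees

### 4.1. Products of projections along a tree

The weight of Proposition 3.2 changes with $n$, so the orthogonal polynomials belonging to different degrees share no recurrence. To connect them, we arrange the degrees in a tree and multiply the complementary projections along its branches. In such a product the norms multiply, but the ranks of the commutators only add.

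Let $N\le|E|$, where $N=\infty$ is allowed. Consider a tree on the integers $0\le n\le N$, with root 0 and parent map $\pi$. We assume that it is numbered in preorder. This means that the set $\mathcal T(a)$, consisting of $a$ and its descendants, is an interval of integers beginning at $a$. Let $d(n)$ be the depth of $n$, with $d(0)=0$. Define

$$G_0=I,\qquad G_n=G_{\pi(n)}(I-\Pi_n). \tag{4.1}$$

**Lemma 4.1:** The operator $I-G_n$ is a projection onto $P_{n-1}$. For $n\ge1$,

$$\|G_n\|\le(4+2\ln n)^{d(n)},\qquad\operatorname{rank}[X,G_n]\le2d(n). \tag{4.2}$$

Moreover $G_aG_j=G_j$ whenever $j\in\mathcal T(a)$.

**Proof:** The last factor of $G_n$ annihilates $P_{n-1}$. The identity

$$I-G_n=(I-G_{\pi(n)})(I-\Pi_n)+\Pi_n$$

shows by induction that $I-G_n$ maps into $P_{n-1}$. This proves the first assertion, and in particular $G_n^2=G_n$. The bounds (4.2) follow from Proposition 3.2 and the rule $[X,GH]=[X,G]H+G[X,H]$. Finally, if $j\in\mathcal T(a)$, then the idempotent $G_a$ is a left factor of $G_j$.

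Q.E.D.

### 4.2. The algorithm

Fix a function $\varphi\in C(E)$ to be approximated, and set

$$s_n=\varphi-G_n\varphi\in P_{n-1}\quad(1\le n\le N),\qquad v_j=G_jx^j\quad(0\le j<N).$$

Since $G_n$ annihilates $P_{n-1}$, we have

$$\|\varphi-s_n\|\le(4+2\ln n)^{d(n)}\min_{q\in P_{n-1}}\|\varphi-q\|. \tag{4.3}$$

Each $v_j$ is monic of degree $j$. Let $Q_n$ be the operator which expands a polynomial in the basis $(v_j)$ and retains the terms with $j<n$. At step $n$ we store the newest basis polynomial, together with the part already available of everything that will be needed later:

$$V_n=\operatorname{span}\big\{v_{n-1};\ \ Q_n(xv_j),\ n-1\le j\le N-2;\ \ Q_ns_j,\ n\le j\le N\big\}. \tag{4.4}$$

This list is long, but it spans a small space. To describe its size, let

$$\mathcal F(n)=\{a\ge n:\ \pi(a)<n\}.$$

**Proposition 4.2:** The spaces (4.4), with $u_n=v_{n-1}$ and the above $s_n$, form a polynomial iteration. Its storage satisfies

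$$\dim V_n\le2+\sum_{a\in\mathcal F(n)}(2d(a)+2). \tag{4.5}$$

**Proof:** Clearly $V_1=P_0$ and $s_n=Q_ns_n\in V_n$. Let $n<N$. Since the basis is monic,

$$v_n=xv_{n-1}-Q_n(xv_{n-1}), \tag{4.6}$$

and the last term belongs to $V_n$. Also $Q_{n+1}q-Q_nq$ is always a multiple of $v_n$. Hence $V_{n+1}\subset V_n+\operatorname{span}\{v_n\}$, and (2.1) follows.

We now prove (4.5). The generators $v_{n-1}$ and $Q_n(xv_{n-1})$ account for the term 2. Every index $j\ge n$ lies in $\mathcal T(a)$ for some $a\in\mathcal F(n)$, as is seen by following the parents of $j$. Fix such an $a$. It remains to show that the generators indexed by $\mathcal T(a)$ span a space of dimension at most $2d(a)+2$.

If $j\in\mathcal T(a)$ and $j<N$, then $G_a$ annihilates $v_0,\dots,v_{a-1}$. It fixes $v_a,\dots,v_j$ by Lemma 4.1, because $\mathcal T(a)$ is an interval. Since $a\ge n$, this gives

$$Q_nG_aq=0\qquad\text{for all }q\in P_j. \tag{4.7}$$

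Suppose that $j\le N-2$ and that both $j$ and $j+1$ lie in $\mathcal T(a)$. Then

$$xv_j=XG_av_j=G_a(xv_j)+[X,G_a]v_j .$$

By (4.7), applied with $j+1$, the operator $Q_n$ annihilates the first term on the right. By (4.2), the second terms span a space of dimension at most $2d(a)$. The last element of $\mathcal T(a)$, if there is one, contributes at most one more generator $Q_n(xv_j)$.

Finally, for $j\in\mathcal T(a)$ with $j>a$,

$$s_j-s_a=G_a\varphi-G_aG_j\varphi=G_as_j .$$

Here $s_j\in P_{j-1}$ and $j-1\in\mathcal T(a)$, so (4.7) gives $Q_ns_j=Q_ns_a$. All these generators therefore coincide, which completes the count.

Q.E.D.

**ALGORITHM 1**

1. **Initialize.** Store the starting vector $r_0$.
2. **Iterate.** For $n=1,2,\dots$, with $q(A)r_0$ stored for each $q$ in a basis of $V_n$:
   - Form $s_n(A)r_0$ if an approximation is wanted.
   - Multiply $v_{n-1}(A)r_0$ by $A$, and obtain $v_n(A)r_0$ from (4.6).
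   - Combine this vector with the stored ones to represent a basis of $V_{n+1}$.

### 4.3. Comparison with the minimax approximation

**Theorem 4.3:** Let $E\subset\mathbb R$ be compact and nonempty, and let $\varphi$ and $w>0$ be continuous on $E$. In each of the following cases there is a polynomial iteration, with storage at most $m_n$ at step $n$, such that

$$\|\varphi-s_n\|\le L_n\min_{q\in P_{n-1}}\|\varphi-q\|$$

simultaneously for all the indicated $n$.

(a) Given integers $N,D\ge1$, for $1\le n\le N$:

$$m_n=2+2D(D+1)\lceil N^{1/D}\rceil,\qquad L_n=(4+2\ln n)^D.$$

(b) For all $n\ge3$, with an absolute constant $c$:

$$m_n=L_n=\exp\big(c\sqrt{\ln n\,\ln\ln n}\big).$$

(c) Given $\varepsilon>0$, for all $n\ge3$, with $c_\varepsilon$ depending only on $\varepsilon$:

$$m_n=c_\varepsilon(\ln n)^{3+2/\varepsilon},\qquad L_n=c_\varepsilon n^\varepsilon .$$

**Proof:** We apply (4.3) and (4.5) to suitable trees. If $E$ is finite, we discard the vertices beyond $|E|$. At step $|E|$ the error is zero, and only that approximation need be kept afterwards.

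Observe that if $a\in\mathcal F(n)$, then $\pi(a)\le n-1<a$, so $n-1\in\mathcal T(\pi(a))$. Thus every element of $\mathcal F(n)$ is a child of a vertex on the path from the root to $n-1$.

For (a), let $b=\lceil N^{1/D}\rceil$. Take the first $N+1$ vertices, in preorder, of the complete $b$-ary tree of depth $D$. All depths are at most $D$, and $|\mathcal F(n)|\le Db$. This gives (a).

For (b) and (c), choose integers $2\le b_1\le b_2\le\cdots$. Build a tree with distinguished vertices $0=a_1<a_2<\cdots$, in which $a_i$ is the root of a complete $b_i$-ary tree of depth $i$ and has one additional, last child $a_{i+1}$.

Let $a_i<n\le a_{i+1}$. Then $\mathcal F(n)$ contains $n$ and has at most $ib_i+1$ elements, each of depth at most $2i-1$. So the storage and the error factor are at most

$$2+4i(ib_i+1)\qquad\text{and}\qquad(4+2\ln n)^{2i}, \tag{4.8}$$

respectively. For $i\ge2$ we also have $b_{i-1}^{\,i-1}\le n\le2i\,b_i^{\,i}$.

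With $b_i=(i+1)^i$ we get $\ln n\sim i^2\ln i$ and $\ln\ln n\sim2\ln i$. The logarithms of both quantities in (4.8) are $O(i\ln i)$, which proves (b).

With $b_i=(i+1)^k$ and $k=\lfloor2/\varepsilon\rfloor+1$ we get $\ln n\sim k\,i\ln i$ and $\ln\ln n\sim\ln i$. The two quantities in (4.8) are then $O_k(i^{k+2})$ and $n^{2/k+o(1)}$. Since $2/k<\varepsilon$, this proves (c).

Q.E.D.

## 5. Application to linear systems, eigenvectors and matrix functions

**Theorem 5.1:** Let $E\subset\mathbb R\setminus\{0\}$ be compact and nonempty. In each of the cases (a), (b), (c) of Theorem 4.3 there is a polynomial iteration with storage at most $m_n$ such that

$$\|p_n\|_E\le L_nM_n(E)$$

at all the indicated steps. For every real symmetric $A$ with spectrum in $E$, and every $f$ and $x_0$, its iterates therefore satisfy

$$\|f-Ax_n\|_2\le L_nM_n(E)\,\|r_0\|_2 .$$

**Proof:** Apply Theorem 4.3 with $\varphi(x)=1/x$ and $w(x)=|x|$, so that $\|\varphi-q\|=\|1-xq\|_E$. The second assertion follows from (2.2) and the spectral theorem.

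Q.E.D.

The same iteration serves for the interior eigenvector problem considered in [15]. Let $\lambda$ be a known eigenvalue, and let the rest of the spectrum lie in $\lambda+E$. Applied to the system $(A-\lambda I)x=0$, the iteration produces $x_n=p_n(A-\lambda I)x_0$. This differs from the component of $x_0$ in the eigenspace by at most $L_nM_n(E)\|x_0\|_2$.

With $w=1$, Theorem 4.3 applies to matrix functions. If the spectrum of $A$ lies in $E$, then after $n-1$ products Algorithm 1 delivers

$$\|\varphi(A)r_0-s_n(A)r_0\|_2\le L_n\min_{q\in P_{n-1}}\|\varphi-q\|_E\;\|r_0\|_2 .$$

Nothing beyond continuity is required of $\varphi$.

## 6. The impossibility of bounded storage with a bounded factor

The proof has three stages. We first show that small storage forces linear relations among the residual polynomials. We then give a finite set whose Chebyshev polynomials satisfy no such relations. Finally we nest many copies of this set inside one another. An iteration which loses only a constant factor overall must be almost exactly optimal at one of the levels, and this is contradictory.

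### 6.1. A consequence of small storage

We use the following elementary fact twice. If $Y$ and $U$ are finite dimensional spaces of functions and $\psi Y\subset Y+U$, then

$$\dim(Y+\psi Y+\dots+\psi^hY)\le\dim Y+h\dim U. \tag{6.1}$$

Indeed, the space on the left is contained in $Y+U+\psi U+\dots+\psi^{h-1}U$.

**Lemma 6.1:** If the storage of a polynomial iteration never exceeds $m$, then for $1\le a\le b$ and $h\ge0$,

$$\dim\operatorname{span}\{x^kp_n:\ 0\le k\le h,\ a\le n\le b\}\le b-a+(m+1)(h+1). \tag{6.2}$$

**Proof:** Put $Y_a=V_a$ and $Y_{n+1}=Y_n+\operatorname{span}\{xu_n\}$, so that $V_n\subset Y_n$. The number $\dim(Y_n+xY_n)-\dim Y_n$ is at most $m$ for $n=a$. It does not increase with $n$, because

$$Y_{n+1}+xY_{n+1}=Y_n+xY_n+\operatorname{span}\{x^2u_n\},$$

while either $Y_{n+1}=Y_n$ or $\dim Y_{n+1}=\dim Y_n+1$.

The space $Y=P_0+xY_b$ contains $p_a,\dots,p_b$ and has dimension at most $b-a+m+1$. By what was just shown, $xY\subset Y+U$ for some $U$ with $\dim U\le m+1$. Now apply (6.1).

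Q.E.D.

### 6.2. A finite set without short relations

We recall the classical description of best approximation on a finite set $F$. For $j<|F|$, let $T_j$ be the monic polynomial of degree $j$ with least maximum modulus $t_j$ on $F$. For $R\subset F$ put $\omega_R(y)=\prod_{z\in R}(y-z)$. Then

$$\frac1{t_j}=\min_{|R|=j+1}\ \sum_{y\in R}\frac1{|\omega_R'(y)|}. \tag{6.3}$$

On a minimizing set $R_j$ we have $T_j=t_j\operatorname{sign}\omega'_{R_j}$. The numbers $\nu_j(y)=t_j/|\omega_{R_j}'(y)|$ form a positive probability vector on $R_j$. By the formula for a divided difference,

$$\sum_{y\in R_j}\nu_j(y)\frac{q(y)}{T_j(y)}=\text{coefficient of }y^j\text{ in }q,\qquad q\in P_j. \tag{6.4}$$

**Lemma 6.2:** For every $\ell\ge1$ there are a finite set $F\subset(0,\infty)$, a set $J$ of $\ell$ consecutive positive integers less than $|F|$, and a number $\eta>0$ with the following property. If polynomials $q_j\in P_j$, $j\in J$, satisfy

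$$\sum_{y\in R_j}\nu_j(y)\Big(\frac{q_j(y)}{T_j(y)}-1\Big)^2\le\eta, \tag{6.5}$$

then the functions $y^{-k}q_j(y)$, for $0\le k\le\ell$ and $j\in J$, are linearly independent on $F$.

**Proof:** Let $L=\ell(\ell+2)$. Divide the integers $1,\dots,L$ into $\ell$ consecutive blocks. The $i$-th block consists of one point $c_i$, followed by a set $I_i$ of $\ell+1$ points. Let $F$ consist of these integers and the points $c_i+\delta^i$, $1\le i\le\ell$, where $\delta>0$ is small. Put $J=\{L,\dots,L+\ell-1\}$.

Let $j=L+k-1$, where $1\le k\le\ell$. A set $R\subset F$ of $L+k$ points contains at least $k$ of the pairs $\{c_i,c_i+\delta^i\}$. If $i$ is the largest index of a pair contained in $R$, the sum in (6.3) is of exact order $\delta^{-i}$. For small $\delta$, therefore, $R_j$ consists of the first $k$ pairs, one point from each other pair, and all the sets $I_i$. Counting the points of $R_j$ to the right of $y$, we find

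$$T_{L+k-1}(y)=t_{L+k-1}(-1)^{L-y}e_{ki}\quad\text{for }y\in I_i,\qquad e_{ki}=(-1)^{\max(k-i,0)}.$$

The matrix $(e_{ki})$ is nonsingular. Indeed its last column consists of ones, and the sum of columns $i$ and $i+1$ is twice the indicator of $\{k\le i\}$.

Suppose that $\sum_k\alpha_kT_{L+k-1}=0$ on $F$, with $\alpha_k\in P_\ell$. For each $i$ the polynomial $\sum_kt_{L+k-1}e_{ki}\alpha_k$ vanishes at the $\ell+1$ points of $I_i$, and hence identically. So all the $\alpha_k$ vanish. Dividing by $y^\ell$ gives the stated independence when $q_j=T_j$.

Independence persists under small perturbations, and the left side of (6.5) is the square of a norm of $q_j-T_j$ on $P_j$. This provides $\eta$.

Q.E.D.

### 6.3. Nested copies

**Proposition 6.3:** Let $m\ge1$ and $C\ge1$, and let $F_0\subset\mathbb R\setminus\{0\}$ be finite and nonempty. Arbitrarily close to $F_0$ in the Hausdorff metric, there are finite sets $E$ for which no polynomials $p_n\in P_n$, $0\le n<|E|$, satisfy both (6.2) and

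$$p_n(0)=1,\qquad\|p_n\|_E\le C\,M_n(E). \tag{6.6}$$

**Proof:** Put

$$h=|F_0|,\qquad r=(m+1)(h+1),\qquad \ell=\lceil4C(r+1)\rceil .$$

Take $F,J,\eta$ from Lemma 6.2. Let $B=|F|$, and fix an integer $K\ge16C^3/\eta$.

1) *The sets.* For small $\varepsilon>0$ define

$$\xi_0=x,\qquad\xi_1=\omega_{F_0}(x)/\varepsilon,\qquad\xi_{i+1}=\omega_F(\xi_i)/\varepsilon\quad(1\le i<K),$$

and let $E_\varepsilon=\{x:\xi_K(x)\in F\}$. The zeros of $\omega_{F_0}$ and $\omega_F$ are real and simple. Using the local inverses at these zeros, we see that $E_\varepsilon$ consists of $hB^K$ real points. They are labelled by

$$y=(y_0,\dots,y_K)\in\Omega=F_0\times F^K,$$

in such a way that $\xi_i\to y_i$ as $\varepsilon\to0$. In particular $E_\varepsilon\to F_0$. We regard functions on $E_\varepsilon$ as functions on $\Omega$.

Suppose, for a contradiction, that polynomials satisfying (6.2) and (6.6) exist on $E_\varepsilon$ along a sequence $\varepsilon\to0$.

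2) *Passage to the limit.* For $j=(j_1,\dots,j_K)\in\{0,\dots,B-1\}^K$, the polynomial $\xi^j=\prod_{i\ge1}\xi_i^{j_i}$ has degree

$$n(j)=h\sum_{i=1}^Kj_iB^{i-1}.$$

Among the polynomials $x^k\xi^j$ with $0\le k<h$, each degree less than $hB^K$ occurs exactly once. On $\Omega$ they converge to the monomials $y_0^ky^j$, where $y^j=\prod_{i\ge1}y_i^{j_i}$. These monomials form a basis of $\mathbb R^\Omega$.

At the origin we have $|\xi_1(0)|\to\infty$ and $|\xi_{i+1}(0)|\sim|\xi_i(0)|^B/\varepsilon$. By induction, $\prod_{1\le k<i}|\xi_k(0)|^{B-1}=o(|\xi_i(0)|)$. Hence

$$\xi^{j'}(0)=o(|\xi^j(0)|)\qquad\text{whenever }n(j')<n(j). \tag{6.7}$$

The polynomial $\prod_iT_{j_i}(\xi_i)$ has degree $n(j)$. Its value at 0 is asymptotic to $\xi^j(0)$, and its norm on $E_\varepsilon$ tends to $\prod_it_{j_i}$. Using it to bound $M_{n(j)}(E_\varepsilon)$ in (6.6), we get

$$\limsup_{\varepsilon\to0}\|\xi^j(0)\,p_{n(j)}\|_{E_\varepsilon}\le C\prod_it_{j_i}.$$

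So the coefficients of $\xi^j(0)p_{n(j)}$ in the basis $x^k\xi^{j'}$ remain bounded. Evaluation at 0, together with (6.7), shows that the coefficient of $\xi^j$ tends to 1. Along a subsequence, all these polynomials therefore converge on $\Omega$ to functions

$$g_j=y^j+\sum_{n(j')<n(j)}c_{jj'}(y_0)\,y^{j'},\qquad |g_j|\le C\prod_it_{j_i}. \tag{6.8}$$

Let $g_j^{[i]}(y_0,\dots,y_i)$ be the coefficient of $y_{i+1}^{j_{i+1}}\cdots y_K^{j_K}$ in $g_j$. By (6.8), for $i\ge1$ it has degree at most $j_i$ in $y_i$, and its coefficient of $y_i^{j_i}$ is $g_j^{[i-1]}$. Also $g_j^{[0]}=1$ and $g_j^{[K]}=g_j$.

3) *A level with almost no loss.* Fix $y_0\in F_0$. Choose $j_1,\dots,j_K$ independently and uniformly in $J$. Then choose $y_1,\dots,y_K$ independently, with respective laws $\nu_{j_1},\dots,\nu_{j_K}$. By (6.4), conditionally on $j$, the variables

$$Z_i=\frac{g_j^{[i]}(y_0,\dots,y_i)}{T_{j_1}(y_1)\cdots T_{j_i}(y_i)}$$

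form a martingale with $Z_0=1$. By (6.8) we have $|Z_K|\le C$, and hence $|Z_i|\le C$ for all $i$. Since the increments are orthogonal, there is a level $i\ge1$ with

$$\mathbb E(Z_i-Z_{i-1})^2\le C^2/K .$$

Fix this $i$, and consider the two conditions

$$Z_{i-1}\ge\tfrac12,\qquad\mathbb E\big[(Z_i-Z_{i-1})^2\mid j,y_1,\dots,y_{i-1}\big]\le4C^3/K. \tag{6.9}$$

The first holds with probability at least $1/(2C)$, because $\mathbb EZ_{i-1}=1$ and $Z_{i-1}\le C$. The second fails with probability at most $1/(4C)$, by Markov's inequality. So both hold with probability at least $1/(4C)$.

The digit $j_i$ is independent of the other digits and of $y_1,\dots,y_{i-1}$, taken together. We can therefore fix the other digits, and fix a value $z$ of $(y_0,\dots,y_{i-1})$, so that (6.9) holds for at least $\ell/(4C)\ge r+1$ values of $j_i$. For each such value put

$$q_{j_i}(y_i)=g_j^{[i]}(z,y_i)\big/g_j^{[i-1]}(z).$$

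This polynomial lies in $P_{j_i}$, and $q_{j_i}/T_{j_i}=Z_i/Z_{i-1}$ on $R_{j_i}$. By (6.9) and the choice of $K$, it satisfies (6.5). Apply Lemma 6.2, with the Chebyshev polynomials themselves at the remaining indices. We conclude that

$$\text{the functions }y_i^{-k}q_{j_i},\ 0\le k\le\ell,\text{ span a space of dimension at least }(\ell+1)(r+1). \tag{6.10}$$

4) *Isolating one copy.* Let $\chi$ be the indicator on $\Omega$ of the condition $(y_0,\dots,y_{i-1})=z$. We show that $\chi$ and $\chi/y_i$ are limits of functions of the form $1/(\alpha x+\beta)$.

Where $\chi=1$ we have $x=H(\xi_i)$, with $H$ the composition of the $i$ inverse branches selected by $z$. On any fixed bounded interval, $H'=\kappa\varepsilon^i(1+O(\varepsilon))$ for a constant $\kappa\ne0$. Put $x^*=H(0)$. Then

$$x-x^*=\kappa\varepsilon^i(y_i+o(1))\qquad\text{where }\chi=1.$$

If instead the label of $x$ first differs from $z$ at position $k\le i-1$, the same derivative estimate for the first $k$ branches shows that $|x-x^*|$ is of exact order $\varepsilon^k$. Therefore

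$$\frac1{1+\varepsilon^{1/2-i}(x-x^*)}\to\chi,\qquad\frac{\kappa\varepsilon^i}{x-x^*}\to\frac\chi{y_i}. \tag{6.11}$$

5) *Counting dimensions.* Let $\mathcal J$ be the set of multi-indices whose digits above position $i$ are those fixed in step 3, whose $i$-th digit lies in $J$, and whose lower digits are arbitrary in $\{0,\dots,B-1\}$. Put $e=hB^{i-1}$, which is the number of possible values of $(y_0,\dots,y_{i-1})$. The degrees $n(j)$, $j\in\mathcal J$, are consecutive positive multiples of $h$. The largest exceeds the smallest by less than $\ell e$. By (6.2), the space

$$S=\operatorname{span}\{x^kp_{n(j)}:\ 0\le k<h,\ j\in\mathcal J\}$$

satisfies $\dim(S+xS)\le\ell e+r$.

If $\psi=1/(\alpha x+\beta)$, then $S+\psi S\subset\psi(S+xS)$, so the same bound holds for $\dim(S+\psi S)$. An upper bound on the rank of a finite family of functions survives passage to a limit. It also survives extraction of the coefficient of $y_{i+1}^{j_{i+1}}\cdots y_K^{j_K}$, a linear operation which commutes with multiplication by functions of $y_0,\dots,y_i$. By (6.11), the space

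$$Y=\operatorname{span}\{y_0^kg_j^{[i]}:\ 0\le k<h,\ j\in\mathcal J\}$$

thus satisfies

$$\dim(Y+\psi Y)\le\ell e+r\qquad\text{for }\psi=\chi\text{ and for }\psi=\chi/y_i. \tag{6.12}$$

Assign to each element of $Y$ its coefficients of $y_i^k$, $k\in J$. These are $\ell$ functions on a set of $e$ points. By the triangular form of (6.8), this assignment is a bijection onto $\mathbb R^{\ell e}$. It follows that

$$\dim Y=\ell e,\qquad\dim\,(1-\chi)Y\ge\ell(e-1).$$

Since $Y+\chi Y=\chi Y\oplus(1-\chi)Y$, the first case of (6.12) shows that $W=\chi Y$ has dimension at most $\ell+r$. We regard $W$ as a space of functions of $y_i\in F$. It contains the polynomials $q_{j_i}$ of step 3.

The second case of (6.12) gives $(\chi/y_i)Y\subset Y+U$ with $\dim U\le r$. Multiplying by $\chi$, we get $y_i^{-1}W\subset W+\chi U$. By (6.1),

$$\dim(W+y_i^{-1}W+\dots+y_i^{-\ell}W)\le\ell+r+\ell r<(\ell+1)(r+1).$$

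This contradicts (6.10). Hence $E_\varepsilon$ has the required property for all small $\varepsilon$.

Q.E.D.

### 6.4. The lower bound

Let $\mathcal K$ be the space of nonempty compact subsets of $\mathbb R\setminus\{0\}$, with the Hausdorff metric. It is an open subset of a complete metric space, so Baire's theorem applies to it.

**Theorem 6.4:** For $m\ge1$ and $C\ge1$, let $\mathcal G_{m,C}$ consist of the sets $E\in\mathcal K$ on which some polynomial iteration with storage at most $m$ satisfies $\|p_n\|_E\le CM_n(E)$ for all $n$. Then $\mathcal G_{m,C}$ is nowhere dense. Consequently:

(a) For every $m$ and $C$, some finite union of nondegenerate intervals in $\mathcal K$ does not belong to $\mathcal G_{m,C}$.

(b) For all $E\in\mathcal K$ outside a set of first category, every polynomial iteration with bounded storage has

$$\sup_n\ \|p_n\|_E/M_n(E)=\infty .$$

**Proof:** Let $E$ be one of the finite sets of Proposition 6.3. Suppose that $E_k\to E$ with $E_k\in\mathcal G_{m,C}$. For $n<|E|$, the corresponding residual polynomials of degree at most $n$ are bounded by $C$ on $E_k$. The set $E_k$ contains a point near each point of $E$, so their coefficients are bounded, and we may pass to convergent subsequences.

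The limits satisfy (6.2), by Lemma 6.1 and the closedness of rank bounds. They satisfy (6.6), because $\limsup M_n(E_k)\le M_n(E)$. This contradicts the choice of $E$.

Thus the sets of Proposition 6.3, which are dense in $\mathcal K$, lie outside the closure of $\mathcal G_{m,C}$. This proves that $\mathcal G_{m,C}$ is nowhere dense. Replacing the points of such a set by sufficiently short intervals gives (a). Taking the union of the $\mathcal G_{m,C}$ over integers $m$ and $C$ gives (b). This union contains all finite sets, so $M_n(E)>0$ outside it.

Q.E.D.

## 7. Some practical considerations

The vector work of Algorithm 1 is proportional to its storage. Indeed, $V_{n+1}$ has codimension $k_n=\dim V_n+1-\dim V_{n+1}$ in $V_n+\operatorname{span}\{v_n\}$. By elimination, it has a basis in which each element is one of the available vectors plus a combination of $k_n$ others. Since $k_1+\dots+k_n\le n$, an iteration with storage at most $m$ needs on average $O(m)$ vector updates per step.

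Three limitations should be kept in mind.

- The scalar coefficients do not depend on the matrix or its order. They are, however, defined through the fixed points of Proposition 3.2, and we have not given an efficient method for finding these.
- No claim is made about rounding errors.
- The bounds of Theorem 4.3 are asymptotic in character, and improve on $(n+1)^{1/2}$ only for large $n$. For a few well separated intervals, the recurrences of [1] and [15] remain the natural choice.

## 8. Conclusion

Every compact real set avoiding the origin admits a counterpart of the Chebyshev iteration, which is minimax at all steps up to a subpolynomial factor and needs only subpolynomial storage. For a generic set, one of these two quantities must be unbounded. MINRES keeps both bounded, so its inner products give it an advantage that predetermined coefficients cannot recover, even when the set is known exactly.

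A gap remains between the two results. We do not know whether the storage and the factor can both be polylogarithmic. Nor do we know whether Theorem 5.1 holds for arbitrary compact sets in the complex plane, where the commutator of Proposition 3.2 need not have low rank.

## REFERENCES

[1] C. Ballew, T. Trogdon. The Akhiezer iteration. arXiv:2312.02384, 2023.

[2] J.S. Christiansen, B. Simon, M. Zinchenko. Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669, 2020.

[3] C. de Boor, J.R. Rice. Extremal polynomials with application to Richardson iteration for indefinite linear systems. SIAM J. Sci. Stat. Comput. 3:47–57, 1982.

[4] P. Dewilde, A.-J. van der Veen. Time-Varying Systems and Computations. Kluwer, 1998. (Source of the principle, used in (4.4), that the state of a linear recurrence need only retain the contribution of the past to future quantities.)

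[5] R. Dukes, M. Zinchenko. Widom factors for Chebyshev and residual polynomials on semi-regular subsets of $\mathbb R$. arXiv:2608.09884, 2026.

[6] V. Faber, T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. SIAM J. Numer. Anal. 21:352–362, 1984.

[7] B. Fischer. Polynomial Based Iteration Methods for Symmetric Linear Systems. Wiley–Teubner, 1996.

[8] G.H. Golub, R.S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math. 3:147–168, 1961.

[9] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, A.R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. arXiv:2303.02491, 2023.

[10] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. Optimal localization bound for electrical flows, 2026, as quoted in Lemma 3 of [17].

[11] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math. 12:363–366, 1960.

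[12] V.I. Lebedev. Iterative methods for solving operator equations with a spectrum contained in several intervals. USSR Comput. Math. Math. Phys. 9(6):17–24, 1969.

[13] G.L. Miller, S.-H. Teng, W. Thurston, S.A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. J. ACM 44:1–29, 1997.

[14] C.C. Paige, M.A. Saunders. Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. 12:617–629, 1975.

[15] Y. Saad. Iterative solution of indefinite symmetric systems by methods using orthogonal polynomials over two disjoint intervals. Technical Report 212, Yale University, 1981.

[16] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2018.

[17] Single electrical routing is an optimal oblivious routing. arXiv:2612.36280, 2026.
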